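\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Csp}{\mathcal{C}_{\mathrm{sp}}}
\newcommand{\Csm}{\mathcal{C}_{\mathrm{sm}}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\pr}{\mathrm{par}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Staircase of Minimax Rates for Persistent Edges in\\ Bounded-Degree Time-varying Gaussian Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately one can estimate a \textit{persistent edge} of a time-varying Gaussian Markov random field, that is, an edge whose weight stays fixed for $T$ periods while the rest of the network changes. The network has $n$ nodes, a fixed degree bound $d\geq 3$, and covariance and precision matrices with bounded absolute row sums. Each period supplies $N$ independent samples. For large $n$, every $N$, and every $T\leq n^{d-2}$, we determine the minimax error up to constant factors. The error falls in steps. If $N\geq\log n$ and $n^{k-1}N\leq T\leq n^{k-\delta}$ for an integer $1\leq k\leq d-2$ and a fixed $\delta>0$, then it has order $(\log n/N)^{(k+1)/2}$. Within a step, a longer history does not improve the rate; passing to the next step gains a factor $\sqrt{\log n/N}$. The rate is attained in polynomial time by a higher-order approximate backward mapping. The matching lower bound holds even if at most $2(d+1)^2$ entries of the precision matrix change per period. We prove a similar staircase with one sample per period for networks that change smoothly on a time scale much shorter than $T$, for a number of steps that grows with the smoothness and the degree.
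\end{abstract}

\section{Introduction}
The links of an evolving network rarely share a common lifetime. In a stock network, a lasting relation between two firms coexists with dependencies that last for weeks. In a gene network, stable interactions coexist with transient ones. The lasting links are often of most interest, and they are also the ones for which the most data are available.

Such systems are commonly modeled by \textit{time-varying Gaussian Markov random fields} (GMRFs). At time $t$, the observations are Gaussian vectors in $\mathbb{R}^n$ with a sparse precision matrix $\Theta_t$, whose off-diagonal support is the Markov graph. The matrices $\Theta_1,\dots,\Theta_T$ are estimated jointly in the hope that an entry that does not change can be learned from the samples of many periods. This paper determines how far that hope is justified.

\subsection{Borrowing Strength Across Time}
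Our starting point is the estimator of Fattahi and G\'omez~\cite{FG23}. They apply an \textit{approximate backward mapping} to each sample covariance matrix, which gives a rough estimate of $\Theta_t$. They then solve an exactly $\ell_0$-regularized problem in an $\ell_\infty$-neighborhood of these estimates. The problem separates over the entries, so every edge may change at its own times. However, with $N$ samples per period their error bound has order $\sqrt{\log n/N}$~\cite[Theorem 3]{FG23}, however long the entry stays constant. Their kernel-averaged version improves on this only if the whole covariance matrix varies slowly.

This raises a basic question about the entrywise view of a time-varying network:
\begin{quote}
\textit{If one entry stays constant for $T$ periods while the others keep changing, how accurately can that entry be estimated?}
\end{quote}
There are two natural guesses. The first is $(NT)^{-1/2}$, the error attainable when all other entries are known. The second is $(NT)^{-1/2}+\log n/N$, the bound obtained by averaging debiased estimates over time; its second term is a bias that does not average out. The answer is in general neither. The second guess is correct for $T\leq n^{1-\delta}$ and $N\geq \log n$, but it describes only the first step of a staircase.

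\subsection{Our contributions}
All results concern GMRFs of fixed maximum degree $d$ whose covariance and precision matrices have bounded absolute row sums.
\begin{itemize}
\item[-] {\bf The minimax rate:} For every $N$ and every $T\leq n^{d-2}$, the minimax error for a persistent entry has order
\[
1\wedge\max_{0\leq k\leq d-1}\left[\frac1N\log\left(1+\Big(\frac{n^k}{T}\Big)^{\frac1{k+1}}\right)\right]^{\frac{k+1}{2}},
\]
provided that at least $2(d+1)^2$ entries may change per period (Theorem~\ref{thm:main}). There is no logarithmic gap, even at the transitions $T\approx n^k$.

\item[-] {\bf A higher-order backward mapping:} The rate is attained by an estimator built from linear programs and matrix products. On the $k$th step, it recovers all persistent edges of strength $\kappa$ from order $\kappa^{-2/(k+1)}\log n$ samples per period, in place of the usual $\kappa^{-2}\log n$ (Corollary~\ref{cor:support}).

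\item[-] {\bf The reason for the steps:} The $k$th step is caused by a weak path through $k$ nodes that moves in every period. The product of the signs along the path determines the sign of the persistent edge. This product is invisible in any marginal that omits a node of the path, and nearly $n^k$ periods are needed to learn it (Lemma~\ref{lem:hidden}).

\item[-] {\bf One sample per time:} Suppose that the covariance has smoothness $\beta$ on a time scale $L\gtrsim\log n$. For $k\leq 4\beta+1$, $d\geq 2k+1$ and $n^{k-1}L^{k+2}\leq T\leq n^{k-\delta}$, the minimax error is the $(k+1)$st power of the kernel smoothing rate (Theorem~\ref{thm:smooth}).
\end{itemize}

\noindent{\bf Notations.}
The $(i,j)$ entry of $\Theta_t$ is $\Theta_{t;ij}$. For a matrix, $\norm{\cdot}_2$, $\norm{\cdot}_F$, $\norm{\cdot}_\infty$, $\norm{\cdot}_{\infty/\infty}$ and $\norm{\cdot}_0$ are the spectral norm, the Frobenius norm, the largest absolute row sum, the largest absolute entry, and the number of nonzero entries. We often use that $\norm{Z}_2\leq\norm{Z}_\infty$ for symmetric $Z$. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones matrix. The positive constants $c,C,C_0,C_1$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters $d$ and $M$, and on $\beta$ and $\delta$ where these appear. Throughout, $n$ exceeds a sufficiently large constant of the same kind.

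\section{Problem Formulation}
Fix an integer $d\geq3$ and a number $M\geq2$. Let $\cG$ be the set of $n\times n$ positive definite matrices $\Theta$ that have at most $d$ nonzero off-diagonal entries in each row and satisfy
\[
\norm{\Theta}_\infty\leq M,\qquad \norm{\Theta^{-1}}_\infty\leq M .
\]
Norm bounds of this form follow from the bounded norm and weak sparsity conditions of~\cite{FG23} when their parameters are constants. At each time $t=1,\dots,T$, we observe $N$ samples from $\mathcal N(0,\Sigma_t)$, where $\Theta_t=\Sigma_t^{-1}\in\cG$. All $NT$ samples are independent. We consider two kinds of temporal change.

\begin{definition}[Sparsely-changing GMRF]
The class $\Csp(D_0)$ consists of the sequences in $\cG$ with $\norm{\Theta_t-\Theta_{t-1}}_0\leq D_0$ for $t=2,\dots,T$.
\end{definition}

\begin{definition}[Smoothly-changing GMRF]
For an integer $\beta\geq1$ and a time scale $L\geq 1$, the class $\Csm(\beta,L)$ consists of the sequences in $\cG$ with $\norm{\nabla^\beta\Sigma_t}_\infty\leq L^{-\beta}$ for $t=1,\dots,T-\beta$, where $\nabla\Sigma_t=\Sigma_{t+1}-\Sigma_t$.
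\end{definition}

The first definition is that of~\cite{FG23}. The second is a discrete version of their bounded derivative assumption, in which the time scale may be shorter than the horizon.

Let $\bar\Theta=T^{-1}\sum_t\Theta_t$. The entry $(i,j)$ is \textit{persistent} if $\Theta_{t;ij}=\bar\Theta_{ij}$ for all $t$. The minimax error over a class $\mathcal C$ is
\[
\cR(\mathcal C)=\inf_{\widehat\theta}\ \sup\ \big(\E(\widehat\theta-\bar\Theta_{12})^2\big)^{1/2},
\]
where the infimum is over all estimators and the supremum is over the sequences in $\mathcal C$ whose entry $(1,2)$ is persistent.

\paragraph{Example (pooling can erase a persistent edge).}
Take three nodes, $0<\alpha\leq1/4$, $\zeta\in\{\pm1\}$, $s_t=(-1)^t$, and
\[
\Sigma_t=\begin{pmatrix}1&0&\alpha s_t\\ 0&1&\zeta\alpha s_t\\ \alpha s_t&\zeta\alpha s_t&1\end{pmatrix}.
\]
Then $\Theta_{t;12}=\zeta\alpha^2/(1-2\alpha^2)$ at all times. Yet the average of $\Sigma_t$ over any two consecutive periods is the identity, so inverting the pooled covariance finds no edge. The information about $\zeta$ lies in the product $\Sigma_{t;13}\Sigma_{t;23}$. If the role of node $3$ is played by a different unknown node in each period, this product must be found among $n-2$ noisy candidates.

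\section{Related Work}

\paragraph{Time-varying MRFs.}
Kernel methods for smoothly-changing models were developed in~\cite{ZLW,KSAX}. Methods based on fusion penalties appear in~\cite{KX,DWW,Hallac,LeBars}, and exact discrete penalties in~\cite{FG21,FG23}. The guarantees in this literature typically gain from time by requiring the whole model, or a whole neighborhood, to be nearly constant over a window. Here only the entry of interest is required to be constant.

\paragraph{Estimation of a single entry.}
For $T=1$, the minimax rate is due to Ren, Sun, Zhang and Zhou~\cite{RSZZ}. It is $N^{-1/2}+\log n/N$ for bounded degree, and their result also covers growing degrees. The first-order part of our mapping is the debiased estimator of Jankov\'a and van de Geer~\cite{JvdG}, and our pilot is a variant of CLIME~\cite{CLL}. Averages of debiased estimators are studied in~\cite{Lee,Battey} for sparse regression on identically distributed batches. In our setting that argument gives $(NT)^{-1/2}+\log n/N$. We know of no earlier bound that improves on this for $N\ll n$, and of no earlier matching lower bound for growing $T$.

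\paragraph{Incidental parameters and higher-order corrections.}
Our problem is a high-dimensional instance of the incidental parameter problem of Neyman and Scott~\cite{NS}. Higher-order bias corrections for that problem are known when each period has few nuisance parameters~\cite{DJ,BJW}. Expanding a functional around a pilot and estimating each term without bias is the idea behind higher-order influence functions~\cite{Robins}; see also~\cite{KL}, and~\cite{KV} for polynomials in a covariance matrix. Our screening step adapts the thresholding used for sparse quadratic functionals~\cite{CCT}. The lower bounds use the standard method of two mixtures~\cite{Tsy} and a Gaussian determinant identity also used in~\cite{CZ}. What we add is a screened correction of the right order, and a family of mixtures showing that it cannot be improved.

\section{Proposed Method}
The exact backward mapping sends $\Sigma$ to $\Theta=\Sigma^{-1}$. We expand it around a symmetric invertible \textit{pilot} $P$. Define
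\[
R=P-P\Sigma P,\qquad [Z_1,\dots,Z_r]=Z_1P^{-1}Z_2P^{-1}\cdots P^{-1}Z_r .
\]
Since $RP^{-1}=I-P\Sigma$, summing a geometric series gives, for every $k\geq1$,
\begin{equation}\label{eq:neumann}
\Theta=P+\sum_{r=1}^{k}[\underbrace{R,\dots,R}_{r}]+(RP^{-1})^{k+1}\Theta .
\end{equation}
The matrix $R$ is affine in $\Sigma$, so each bracket can be estimated without bias from independent batches. Each further term reduces the bias, but multiplies the variance by about $n/N$.

\paragraph{The pilot.} Given a symmetric matrix $S$ and a tolerance $\eta>0$, find for each $j$ a vector $w_j$ with
\[
\norm{w_j}_1\leq M,\qquad\norm{Sw_j-e_j}_\infty\leq M\eta .
\]
Let $W$ have columns $w_j$. The pilot $P(S,\eta)$ is obtained from $(W+W^\top)/2$ by setting to zero the entries of absolute value at most $2M^2\eta$. If one of the linear programs is infeasible, or if the result has an eigenvalue outside $[1/(2M),2M]$, set $P(S,\eta)=I$ instead.

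\paragraph{The mapping.} Suppose that $C_0\log n\leq N\leq 3n$. Let $k$ be the smallest positive integer with $T\leq n^k$, and put
\begin{equation}\label{eq:tuning}
\omega=\frac{n^k}{T}\in[1,n],\qquad \eta=C_1\sqrt{\frac{\log n}{N}},\qquad \tau=C_1\sqrt{\frac{\log(e\omega)}{N}} .
\end{equation}
We first choose $C_1$ large, and then choose $C_0$ large enough that $\eta$ and $\tau$ are small. Split the samples of period $t$ into $2k+3$ batches of size $\lfloor N/(2k+3)\rfloor$. Denote their sample covariance matrices by $S_0$ and $S_\ell,S'_\ell$ for $\ell=1,\dots,k+1$. Set $P=P(S_0,\eta)$ and
\[
Y_\ell=P-PS_\ell P,\qquad Y'_\ell=P-PS'_\ell P,\qquad H_{\ell;ij}=\mathbb I\big[\,|Y'_{\ell;ij}|\leq\tau\,\big].
\]
Our estimator is
\begin{equation}\label{eq:est}
\boxed{\ \widehat\Theta=\frac1T\sum_{t=1}^T\widetilde F_t,\qquad
\widetilde F_t=P+\underbrace{\sum_{r=1}^{k+1}[Y_1,\dots,Y_r]}_{\textbf{higher-order correction}}-\underbrace{[H_1\circ Y_1,\dots,H_{k+1}\circ Y_{k+1}]}_{\textbf{screening}} .\ }
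\end{equation}
The screening term removes from the last bracket those products in which every factor looks small. They carry most of its variance and little of its mean.

The remaining ranges of $N$ are simple. If $N<C_0\log n$, set $\widehat\Theta=0$. If $N>3n$, let $\widetilde F_t$ be $(N-n-1)/N$ times the inverse of the sample covariance matrix of period $t$. In all cases, a period requires at most $n$ linear programs and $\mathcal O(n^3+Nn^2)$ further arithmetic operations.

To state the rate, define for $k\geq0$
\[
\psi_k=\left[\frac1N\log\left(1+\Big(\frac{n^k}{T}\Big)^{\frac1{k+1}}\right)\right]^{\frac{k+1}{2}},
\qquad\text{and let}\qquad \psi=1\wedge\max_{0\leq k\leq d-1}\psi_k .
\]

\begin{theorem}[Minimax rate for sparsely-changing GMRFs]\label{thm:main}
Let $N\geq1$, $1\leq T\leq n^{d-2}$ and $D_0\geq2(d+1)^2$. Then
\[
\cR(\Csp(D_0))\asymp\psi .
\]
More precisely, the following statements hold.
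\begin{itemize}
\item[-] {\bf Upper bound.} For every sequence in $\cG$ and every $(i,j)$, we have $\E(\widehat\Theta_{ij}-\bar\Theta_{ij})^2\lesssim\psi^2$.
\item[-] {\bf Lower bound.} For every estimator, there is a sequence in $\Csp(D_0)$ whose entry $(1,2)$ is persistent and satisfies $|\bar\Theta_{12}|\geq c\psi$, and on which the estimator fails to have the sign of $\bar\Theta_{12}$ with probability at least $1/3$.
\end{itemize}
\end{theorem}

The upper bound needs no temporal assumption. Hence allowing a constant number of changes per period is already as hard as allowing all other entries to change arbitrarily.

To read the formula, note that $\psi_k^2\leq n^k/(N^{k+1}T)$ always holds, and that
\begin{equation}\label{eq:psi}
\psi_k^2\asymp\frac{n^k}{N^{k+1}T}\quad\text{if }T\geq n^k,
\qquad
\psi_k^2\asymp\Big(\frac{\log(en^k/T)}{N}\Big)^{k+1}\quad\text{if }T\leq n^k .
\end{equation}
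Fix $\delta\in(0,1)$. For $N\geq\log n$ and $T\leq n^{1-\delta}$, we obtain $\psi\asymp(NT)^{-1/2}+\log n/N$. More generally, we say that $(N,T)$ lies on the \textit{$k$th step} if
\begin{equation}\label{eq:step}
1\leq k\leq d-2,\qquad N\geq\log n,\qquad n^{k-1}N\leq T\leq n^{k-\delta}.
\end{equation}
Then $N\leq n$, so $\psi_j^2\leq N^{-(k+1)}$ for $j<k$, whereas $\psi_j^2\asymp(\log n/N)^{j+1}$ for $j\geq k$. Therefore $\psi\asymp(\log n/N)^{(k+1)/2}$ on the whole step. This accuracy can also be attained for all persistent entries at once.

\begin{corollary}[Sparsistency for persistent edges]\label{cor:support}
Suppose that~\eqref{eq:step} holds and $N\geq C_0\log n$. Let $\lambda=C(\log n/N)^{(k+1)/2}$. There is a polynomial-time estimator that, for every sequence in $\cG$, is within $\lambda$ of all persistent entries with probability at least $1-1/n$. On this event, thresholding at $\lambda$ sets every persistent zero to zero, and recovers the sign of every persistent entry of magnitude greater than $2\lambda$.
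\end{corollary}

\begin{proof}
Form $G=\lceil24\log n\rceil$ disjoint groups of $T'=\lfloor T/G\rfloor\geq T/(2G)$ periods. Compute $\widehat\Theta$ in each group and take entrywise medians. With $T'$ in place of $T$, we have $\psi_j^2\leq2GN^{-(k+1)}$ for $j<k$, and $\psi_j^2\lesssim(\log n/N)^{k+1}$ for $j\geq k$. By Theorem~\ref{thm:main} and Chebyshev's inequality, each group estimates a given persistent entry to within $\lambda$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-G/8}\leq n^{-3}$. A union bound completes the proof.
\end{proof}

By the lower bound in Theorem~\ref{thm:main}, the order of $\lambda$ cannot be improved for sign recovery. The median estimator can also serve as the approximate backward mapping of~\cite{FG23}, with epochs of $T$ periods as time steps. For the entries that are constant within each epoch, the constraint radius can then be taken to be $\lambda$.

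Theorem~\ref{thm:main} gives $\psi\asymp1$ when $N\lesssim\log n$. Thus sparse changes alone do not allow learning from one sample per time. Smooth changes do, and the staircase appears again.

\begin{theorem}[Minimax rate with one sample per time]\label{thm:smooth}
Fix $\delta\in(0,1)$ and integers $\beta\geq1$, $1\leq k\leq4\beta+1$ and $d\geq2k+1$. Suppose that $N=1$, $L\geq C_0\log n$ and $n^{k-1}L^{k+2}\leq T\leq n^{k-\delta}$. Then
\[
\cR(\Csm(\beta,L))\asymp\varepsilon^{k+1},\qquad\text{where}\quad\varepsilon=\Big(\frac{\log n}{L}\Big)^{\frac{\beta}{2\beta+1}} .
\]
The upper bound is attained in polynomial time, for every entry of $\bar\Theta$ and every sequence in $\Csm(\beta,L)$.
\end{theorem}

Here $\varepsilon$ is the usual entrywise rate of kernel smoothing. We prove the upper bounds in \S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}.

\section{Statistical Guarantees}\label{sec:upper}
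We use the following case of Bernstein's inequality~\cite[Theorem 2.8.2]{Ver}. Let $(\xi_s,\xi'_s)$ be independent centered Gaussian pairs with variances at most $C$. If $\sum_s|w_s|\leq C$ and $\max_s|w_s|\leq C/m$, then
\begin{equation}\label{eq:bern}
\bP\Big(\Big|\sum_sw_s(\xi_s\xi_s'-\E\xi_s\xi'_s)\Big|>u\Big)\leq2e^{-cmu^2},\qquad0<u\leq1 .
\end{equation}

\subsection{Accuracy of the Pilot}
By construction, we always have $\norm{P}_2,\norm{P^{-1}}_2\leq2M$, and hence $\norm{R}_2\lesssim1$. We call the input $S$ \textit{accurate} if $\norm{S-\Sigma}_{\infty/\infty}\leq\eta$.

\begin{lemma}[Pilot]\label{lem:pilot}
Suppose that $\Theta=\Sigma^{-1}\in\cG$, $\eta\leq1/(8(d+1)M^3)$, and $S$ is accurate. Then $P=P(S,\eta)$ satisfies
\[
\norm{R}_\infty\lesssim\eta,\qquad\max_i\sum_{j:\,\Theta_{ij}=0}|R_{ij}|\lesssim\eta^2 .
\]
\end{lemma}

\begin{proof}
The column $\Theta e_j$ is feasible for the $j$th linear program. Any feasible $w_j$ satisfies $\norm{\Sigma w_j-e_j}_\infty\leq2M\eta$, and multiplying by $\Theta$ gives $\norm{w_j-\Theta e_j}_\infty\leq2M^2\eta$. Symmetrization preserves this entrywise bound. After thresholding, the error is supported on $\supp(\Theta)$ and has entries of size at most $4M^2\eta$. Its absolute row sums are therefore at most $4(d+1)M^2\eta\leq1/(2M)$, and the eigenvalue test is passed.

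Thus $\Delta=\Theta-P$ is supported on $\supp(\Theta)$ and $\norm{\Delta}_\infty\lesssim\eta$. Substituting $P=\Theta-\Delta$ gives $R=\Delta-\Delta\Sigma\Delta$. Both claims follow from $\norm{\Delta\Sigma\Delta}_\infty\leq M\norm{\Delta}_\infty^2$.
\end{proof}

\subsection{Products of Noise Matrices}
The next lemma shows that a product of $r$ noise matrices costs only $r-1$ factors of the dimension, and that a sparse mask reduces this cost.

\begin{lemma}[Second moment of a product]\label{lem:chain}
Fix a symmetric $P$ with $\norm{P}_2\leq2M$. For $\ell=1,\dots,r$, let $S_\ell=\sum_sw_{\ell s}x_sx_s^\top$ be a weighted sum over the samples, with $\sum_sw_{\ell s}^2\leq\nu$, and let $\Xi_\ell=-P(S_\ell-\E S_\ell)P$. Let $K_\ell$ be a random symmetric $0/1$ matrix whose expected row sums are at most $f_\ell$, and put $Z_\ell=K_\ell\circ\Xi_\ell$. Let $B_0,\dots,B_r$ be random matrices with $\prod_\ell\norm{B_\ell}_2\leq b$. Suppose that $S_1,\dots,S_r,K_1,\dots,K_r$ and the tuple $(B_0,\dots,B_r)$ are mutually independent. Then, for all $i,j$ and any $\ell_*\in\{1,\dots,r\}$,
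\[
\E\,(B_0Z_1B_1\cdots Z_rB_r)_{ij}^2\leq b^2(32M^6\nu)^r\prod_{\ell\neq\ell_*}f_\ell .
\]
\end{lemma}

\begin{proof}
If $x$ is a centered Gaussian vector whose covariance has spectral norm at most $M$, then $\mathrm{Var}(x^\top Ax)\leq2M^2\norm{A}_F^2$ for every matrix $A$. Taking $A=P\Gamma P$ gives $\E\langle\Gamma,\Xi_\ell\rangle^2\leq32M^6\nu\norm{\Gamma}_F^2$ for every fixed $\Gamma$. Apply this conditionally on $K_\ell$, with $\Gamma=K_\ell\circ(uv^\top)$ for fixed vectors $u,v$:
\begin{equation}\label{eq:bilinear}
\E(u^\top Z_\ell v)^2\leq32M^6\nu\sum_{a,a'}\E[K_{\ell;aa'}]\,u_a^2v_{a'}^2\leq32M^6\nu\norm{u}_2^2\norm{v}_2^2 .
\end{equation}
Summing the first inequality over $u=e_1,\dots,e_n$ yields
\begin{equation}\label{eq:vector}
\E\norm{Z_\ell v}_2^2\leq32M^6\nu f_\ell\norm{v}_2^2 .
\end{equation}
Now condition on the matrices $B_\ell$, and write the entry in the statement as $u^\top Z_{\ell_*}v$. Here $u$, $Z_{\ell_*}$ and $v$ are independent. Apply~\eqref{eq:bilinear} to $Z_{\ell_*}$. Then bound $\E\norm{u}_2^2$ and $\E\norm{v}_2^2$ by applying~\eqref{eq:vector} once for each remaining $Z_\ell$.
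\end{proof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}
If $N<C_0\log n$, then $\psi_{d-1}\gtrsim1$ because $n^{d-1}/T\geq n$, and the zero estimator has error at most $M$. If $N>3n$, the moment formulas for the inverse Wishart distribution~\cite{vR} show that $\widetilde F_t$ is unbiased for $\Theta_t$ and
\[
\mathrm{Var}(\widetilde F_{t;ij})=\frac{(N-n+1)\Theta_{t;ij}^2+(N-n-1)\Theta_{t;ii}\Theta_{t;jj}}{(N-n)(N-n-3)}\lesssim\frac1N .
\]
The mean squared error is then $\mathcal O(1/(NT))=\mathcal O(\psi_0^2)$.

Now let $C_0\log n\leq N\leq3n$. In this range every $\psi_j$ is at most $1$. The integer $k$ in~\eqref{eq:tuning} satisfies $1\leq k\leq d-2$ and $n^{k-1}\leq T\leq n^k$. We will use the bounds
\begin{equation}\label{eq:ratio}
\eta/\tau\lesssim n/\omega,\qquad(\eta/\tau)^{2k+2}\lesssim T .
\end{equation}
If $\omega\geq\sqrt n$, they hold because $\eta/\tau\leq\sqrt2$. Otherwise, they hold because $\eta/\tau\leq\sqrt{\log n}$, while both $n/\omega$ and $T$ are at least $\sqrt n$.

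Fix a period and drop the index $t$. Condition on $S_0$, and write $\E_0$ and $\bP_0$ for conditional expectation and probability. Write $Y_\ell=R+\Xi_\ell$ and $Y'_\ell=R+\Xi'_\ell$. Expanding the brackets in~\eqref{eq:est} and using~\eqref{eq:neumann} with $k+1$ terms gives
\begin{equation}\label{eq:decomp}
\widetilde F-\Theta=-(RP^{-1})^{k+2}\Theta-U+V,\qquad U=[H_1\circ R,\dots,H_{k+1}\circ R],
\end{equation}
where $V$ collects the terms that contain at least one $\Xi_\ell$. Suppose first that $S_0$ is accurate.

\paragraph{\it\underline{Bias.}}
Each $\Xi_\ell$ is centered and independent of the masks and of the other noise matrices, so $\E_0V=0$. The masks are independent and identically distributed, so
\[
\E_0U=[R^\circ,\dots,R^\circ],\qquad R^\circ_{ij}=R_{ij}\,\bP_0(|Y'_{1;ij}|\leq\tau).
\]
We claim that $|R^\circ_{ij}|\lesssim\tau$. This is clear if $|R_{ij}|\leq2\tau$. Otherwise, Chebyshev's inequality and~\eqref{eq:bilinear} give
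\[
|R^\circ_{ij}|\leq|R_{ij}|\;\bP_0\big(|\Xi'_{1;ij}|\geq|R_{ij}|/2\big)\lesssim\frac1{N|R_{ij}|}\lesssim\frac1{N\tau}\lesssim\tau .
\]
In each row, use this bound for the at most $d+1$ entries in $\supp(\Theta)$. For the other entries, use $|R^\circ_{ij}|\leq|R_{ij}|$ and Lemma~\ref{lem:pilot}. It follows that $\norm{R^\circ}_2\leq\norm{R^\circ}_\infty\lesssim\tau+\eta^2$. Therefore
\begin{equation}\label{eq:bias}
|\E_0\widetilde F_{ij}-\Theta_{ij}|\lesssim\eta^{k+2}+(\tau+\eta^2)^{k+1}\lesssim\eta^{k+2}+\tau^{k+1}.
\end{equation}

\paragraph{\it\underline{Second moment.}}
We have $\norm{H_\ell\circ R}_2\leq\norm{R}_\infty\lesssim\eta$. Hence the first two terms in~\eqref{eq:decomp} have spectral norm $\mathcal O(\eta^{k+1})$. By Lemma~\ref{lem:chain} with $\nu\asymp1/N$ and $f_\ell=n$, an entry of a term of $V$ with $r\leq k$ noise factors has second moment $\mathcal O(n^{r-1}/N^r)$.

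Two terms of $V$ have $k+1$ noise factors. Their difference telescopes:
\begin{multline}\label{eq:telescope}
[\Xi_1,\dots,\Xi_{k+1}]-[H_1\circ\Xi_1,\dots,H_{k+1}\circ\Xi_{k+1}]\\
=\sum_{\ell=1}^{k+1}[H_1\circ\Xi_1,\dots,H_{\ell-1}\circ\Xi_{\ell-1},\,(\mathbf 1-H_\ell)\circ\Xi_\ell,\,\Xi_{\ell+1},\dots,\Xi_{k+1}] .
\end{multline}
We bound the expected row sums of $\mathbf 1-H_\ell$. A row of $R$ has $\mathcal O(\eta/\tau)$ entries of absolute value greater than $\tau/2$. For every other entry, \eqref{eq:bern} and the choice of $C_1$ give
\[
\bP_0(H_{\ell;ij}=0)\leq\bP_0(|\Xi'_{\ell;ij}|>\tau/2)\leq2e^{-cN\tau^2}\leq1/\omega .
\]
By~\eqref{eq:ratio}, the expected row sums are $\mathcal O(n/\omega)$. Apply Lemma~\ref{lem:chain} to the $\ell$th term of~\eqref{eq:telescope} with some $\ell_*\neq\ell$, which is possible since $k\geq1$. Its entries have second moment
\[
\mathcal O\Big(\frac{n^{k-1}\cdot n/\omega}{N^{k+1}}\Big)=\mathcal O\Big(\frac{T}{N^{k+1}}\Big)=\mathcal O(T\tau^{2k+2}).
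\]
By~\eqref{eq:ratio}, we also have $\eta^{2k+2}\lesssim T\tau^{2k+2}$. Altogether,
\begin{equation}\label{eq:second}
\E_0(\widetilde F_{ij}-\Theta_{ij})^2\lesssim T\tau^{2k+2}+\sum_{r=1}^k\frac{n^{r-1}}{N^r}.
\end{equation}

\paragraph{\it\underline{Averaging over time.}}
By~\eqref{eq:bern} and a union bound, $S_0$ is inaccurate with probability at most $n^{-2k-2}$. In that case we still have $\norm{H_\ell\circ R}_2\leq\norm{R}_F\lesssim\sqrt n$, so~\eqref{eq:decomp} and Lemma~\ref{lem:chain} give $\E_0(\widetilde F_{ij}-\Theta_{ij})^2\lesssim n^{k+1}$. This event therefore contributes $\mathcal O(n^{-k-1})$ to the second moment and to the squared bias. Since $N\leq3n$, this is $\mathcal O(\tau^{2k+2})$. Thus~\eqref{eq:bias} and~\eqref{eq:second} hold unconditionally.

The matrices $\widetilde F_t$ are independent. Consequently, by~\eqref{eq:psi},
\[
\E(\widehat\Theta_{ij}-\bar\Theta_{ij})^2\lesssim\eta^{2k+4}+\tau^{2k+2}+\sum_{r=1}^k\frac{n^{r-1}}{N^rT}
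\asymp\psi_{k+1}^2+\psi_k^2+\sum_{r=0}^{k-1}\psi_r^2 .
\]
Since $k+1\leq d-1$, this completes the proof.\hfill$\square$

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:smooth}}\label{sec:onesample}
With one sample $x_t$ per period, we replace the batches by extrapolations from nearby periods. Define the bandwidth $h=\lceil\varepsilon^{-2}\log n\rceil$. For large $C_0$,
\begin{equation}\label{eq:h}
\varepsilon\leq(h/L)^\beta\lesssim\varepsilon,\qquad(k+1)\log n\leq h\leq L,\qquad\varepsilon\geq L^{-1/2}.
\end{equation}
The assumptions on $T$ also give $L\leq n$ and $T\geq4\beta h$.

Fix $t\leq (T+1)/2$; for the remaining times, we use the same construction with time reversed. For $1\leq g\leq2h$, let
\[
S^{(g)}=\sum_{r=1}^\beta(-1)^{r-1}\binom\beta r x_{t+rg}x_{t+rg}^\top .
\]
Up to sign, $\Sigma_t-\E S^{(g)}$ is a $\beta$th difference with step $g$. It is a sum of $g^\beta$ such differences with step one, so
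\begin{equation}\label{eq:extrap}
\norm{\E S^{(g)}-\Sigma_t}_\infty\leq(g/L)^\beta .
\end{equation}
Let $S_0=h^{-1}\sum_{g=h+1}^{2h}S^{(g)}$ and $P=P(S_0,\eta)$, now with $\eta=C_1\varepsilon$. In $S_0$, each sample has weight at most $2^\beta/h$ in absolute value, and the absolute weights sum to at most $2^\beta$. By~\eqref{eq:bern}, \eqref{eq:h} and~\eqref{eq:extrap}, $S_0$ is accurate for $\Sigma_t$ with probability at least $1-n^{-k-1}$.

Next, put $g_\ell=(\beta+1)^{\ell-1}$ and
\[
Y_0=P-Px_tx_t^\top P,\qquad Y_\ell=P-PS^{(g_\ell)}P\quad(\ell=1,\dots,k).
\]
Since $\beta g_\ell<g_{\ell+1}$ and $(\beta+1)^k\leq h$, the matrices $x_tx_t^\top,S^{(g_1)},\dots,S^{(g_k)},S_0$ use disjoint sets of samples. The estimator is $\widehat\Theta=T^{-1}\sum_t\widetilde F_t$, where
\[
\widetilde F_t=P+\sum_{r=1}^k\Big([Y_1,\dots,Y_r]+\sum_{\ell=1}^r[Y_1,\dots,Y_{\ell-1},\,Y_0-Y_\ell,\,Y_{\ell+1},\dots,Y_r]\Big).
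\]

\paragraph{\it\underline{Bias.}}
Condition on $S_0$. Then $\E_0Y_0=R=P-P\Sigma_tP$. By~\eqref{eq:extrap}, the means $R_\ell=\E_0Y_\ell$ satisfy $\norm{R-R_\ell}_2\lesssim L^{-\beta}$. In the bracket $[R,\dots,R]$ of length $r$, write the $\ell$th argument as $R_\ell+(R-R_\ell)$ and expand. The terms with at most one difference add up to the conditional mean of the $r$th summand of $\widetilde F_t$. The other terms have norm $\mathcal O(L^{-2\beta})$.

The remainder in~\eqref{eq:neumann} has norm $\mathcal O(\varepsilon^{k+1})$ if $S_0$ is accurate, and $\mathcal O(1)$ otherwise. Hence
\[
|\E\widetilde F_{t;ij}-\Theta_{t;ij}|\lesssim\varepsilon^{k+1}+n^{-k-1}+L^{-2\beta}\lesssim\varepsilon^{k+1},
\]
where the last step uses $\varepsilon\geq n^{-1/2}$ and $k+1\leq2(2\beta+1)$.

\paragraph{\it\underline{Variance.}}
Given $S_0$, the matrix $\widetilde F_t-P$ is a linear combination of brackets of at most $k$ independent matrices. Split each of them into its mean and its noise. Lemma~\ref{lem:chain}, with $\nu\lesssim1$ and $K_\ell=\mathbf 1$, gives $\E\widetilde F_{t;ij}^2\lesssim n^{k-1}$. Moreover, $\widetilde F_t$ and $\widetilde F_{t'}$ are independent when $|t-t'|>4\beta h$. Therefore
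\[
\mathrm{Var}(\widehat\Theta_{ij})\lesssim\frac{hn^{k-1}}T\leq L^{-(k+1)}\leq\varepsilon^{2k+2}.
\]
This completes the proof.\hfill$\square$

\section{Lower Bounds}\label{sec:lower}
We write $\hel^2(\bP,\bP')=\int(\sqrt{d\bP}-\sqrt{d\bP'})^2$. This quantity is subadditive over product measures, and its square root bounds the total variation distance. In particular, if $\hel^2(\bP,\bP')\leq1/9$, then every test between $\bP$ and $\bP'$ errs with probability at least $1/3$ under one of them~\cite[Chapter 2]{Tsy}.

\subsection{Hidden Signed Paths}
Fix $k\geq0$ and disjoint \textit{pools} $V_1,\dots,V_k\subseteq\{3,\dots,n\}$, each with $m$ nodes. A \textit{signed path} $\pi=(v,s)$ consists of inner nodes $v_\ell\in V_\ell$ for $1\leq\ell\leq k$ and signs $s_0,\dots,s_k\in\{\pm1\}$. Put $v_0=1$ and $v_{k+1}=2$. Let $J_\pi$ be the symmetric matrix with entries $s_\ell$ at $(v_\ell,v_{\ell+1})$ and $(v_{\ell+1},v_\ell)$, and zeros elsewhere. The \textit{parity} of $\pi$ is $\pr(s)=s_0s_1\cdots s_k$.

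We place the path in the \textit{covariance} matrix. For $0\leq\alpha\leq1/4$, let $\Sigma=I+\alpha J_\pi$ and $\Theta=\Sigma^{-1}$. Since $\norm{J_\pi}_\infty\leq2$, both matrices have absolute row sums at most $2$. They agree with $I$ outside the principal submatrix of order $k+2$ indexed by the path. Thus $\Theta\in\cG$ whenever $d\geq k+1$.

Changing the signs conjugates $\Sigma$ by a diagonal $\pm1$ matrix. Hence $p(\alpha)=\det\Sigma$ does not depend on $\pi$, and $0<p(\alpha)\leq1$ by Hadamard's inequality. The cofactor formula for a tridiagonal matrix gives
\begin{equation}\label{eq:corner}
\Theta_{12}=(-1)^{k+1}\,\pr(s)\,\frac{\alpha^{k+1}}{p(\alpha)} .
\end{equation}
The entry $(1,2)$ therefore stays fixed when the path moves, as long as the parity is kept.

\begin{lemma}[The parity is hidden]\label{lem:hidden}
Let $0\leq\alpha_1,\dots,\alpha_N\leq\alpha\leq1/4$ and $\sigma=N\alpha^2$. Draw $\pi$ uniformly among the signed paths of parity $\pm1$, and then draw independent samples $x_r\sim\mathcal N(0,I+\alpha_rJ_\pi)$ for $r=1,\dots,N$. The resulting laws $\bP_\pm$ of the samples satisfy
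\[
\hel^2(\bP_+,\bP_-)\leq Cm^{-k}\sigma^{k+1}e^{C\sigma}+2e^{-N},
\]
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $\bQ$ be the law of $N$ independent standard Gaussian vectors. All expectations in this proof are under $\bQ$. Let $\Lambda_{v,s}$ be the density with respect to $\bQ$ of the samples given $\pi=(v,s)$, and let $\Lambda_\pm$ be the density of $\bP_\pm$. Then $\bar\Lambda=(\Lambda_++\Lambda_-)/2$ is the average of $\Lambda_{v,s}$ over all signed paths.

\paragraph{\it\underline{Reduction to a second moment.}}
Write $\Theta^{(r)}=(I+\alpha_rJ_\pi)^{-1}$. Since $p(\alpha_r)\leq1$,
\[
\log\Lambda_{v,s}\geq-\frac12\sum_{r=1}^Nx_r^\top(\Theta^{(r)}-I)x_r .
\]
For $\ell<\ell'$, the $(v_\ell,v_{\ell'})$ entry of $\Theta^{(r)}$ equals $s_\ell\cdots s_{\ell'-1}$ times a number that does not depend on $s$. It therefore averages to zero over $s$. Since $J_\pi$ has zero diagonal, the diagonal entries of $\Theta^{(r)}-I$ are at most $\sum_{j\geq2}(2\alpha)^j\leq8\alpha^2$. Jensen's inequality now gives
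\[
\log\bar\Lambda\geq-4\alpha^2Z,\qquad Z=m^{-k}\sum_v\sum_{r=1}^N\sum_{\ell=0}^{k+1}x_{r;v_\ell}^2 .
\]
The variable $Z$ is an average of $\chi^2$ variables with $N(k+2)$ degrees of freedom. By convexity, $\E e^{Z/4}\leq2^{N(k+2)/2}$, so $\bQ(Z>(2k+8)N)\leq e^{-N}$. Hence
\[
\bQ(\bar\Lambda<e^{-C\sigma})\leq e^{-N}.
\]
The quantity $(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2$ is bounded both by $2\bar\Lambda$ and by $(\Lambda_+-\Lambda_-)^2/(2\bar\Lambda)$. Using the first bound on the event above and the second on its complement, we obtain
\begin{equation}\label{eq:hel}
\hel^2(\bP_+,\bP_-)\leq e^{C\sigma}\,\E(\Lambda_+-\Lambda_-)^2+2e^{-N}.
\end{equation}

\paragraph{\it\underline{Different paths are orthogonal.}}
We have
\[
\Lambda_+-\Lambda_-=2m^{-k}\sum_vD_v,\qquad D_v=2^{-(k+1)}\sum_s\pr(s)\Lambda_{v,s}.
\]
Fix $1\leq\ell\leq k$ and integrate $\Lambda_{v,s}$ over the $N$ coordinates that belong to node $v_\ell$. The result is the density of a Gaussian marginal, whose covariance matrices are obtained by deleting row and column $v_\ell$. It does not depend on $s_\ell$. Since $\pr(s)$ is odd in $s_\ell$, the corresponding integral of $D_v$ is zero.

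If $v\neq v'$, choose $\ell$ with $v_\ell\neq v'_\ell$. The pools are disjoint, so $D_{v'}$ does not depend on the coordinates of node $v_\ell$. Thus $\E D_vD_{v'}=0$, and by symmetry
\begin{equation}\label{eq:orth}
\E(\Lambda_+-\Lambda_-)^2=4m^{-k}\,\E D_v^2 .
\end{equation}

\paragraph{\it\underline{A single path.}}
Fix $v$ and write $J_s=J_{(v,s)}$. Let $A$ and $A'$ be covariance matrices with $A^{-1}+A'^{-1}\succ I$. Under the standard Gaussian law, the product of the likelihood ratios of $\mathcal N(0,A)$ and $\mathcal N(0,A')$ has mean
\[
\big[\det A\,\det(A^{-1}+A'^{-1}-I)\,\det A'\big]^{-1/2}=\det\big(I-(A-I)(A'-I)\big)^{-1/2}.
\]
This applies to our matrices, whose eigenvalues are at most $3/2$. Hence $\E\Lambda_{v,s}\Lambda_{v,s'}=\Phi_{s,s'}(1)$, where
\[
\Phi_{s,s'}(z)=\prod_{r=1}^N\det(I-z\alpha_r^2J_sJ_{s'})^{-1/2}
=\exp\Big(\sum_{r=1}^N\sum_{j\geq1}\frac{z^j\alpha_r^{2j}}{2j}\,\mathrm{tr}\big((J_sJ_{s'})^j\big)\Big).
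\]
The second moment $\E D_v^2$ is the average of $\pr(s)\pr(s')\Phi_{s,s'}(1)$ over $s$ and $s'$. The coefficient of $z^j$ in $\Phi_{s,s'}$ is a polynomial of degree at most $j$ in $s$. For $j\leq k$, each of its monomials misses one of the $k+1$ signs, so it contributes zero to this average.

Since $|\mathrm{tr}((J_sJ_{s'})^j)|\leq(k+2)4^j$, the coefficients of $\Phi_{s,s'}$ are bounded in absolute value by those of $(1-yz)^{-\mu}$, where $y=4\alpha^2\leq1/4$ and $\mu=N(k+2)/2$. Taylor's theorem bounds the sum of the latter coefficients over $j\geq k+1$:
\[
\E D_v^2\leq\binom{\mu+k}{k+1}y^{k+1}(1-y)^{-\mu-k-1}\leq C\sigma^{k+1}e^{C\sigma}.
\]
Combining this with~\eqref{eq:hel} and~\eqref{eq:orth} completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
Suppose first that $N\geq C_0\log n$. Fix $0\leq k\leq d-1$ and take pools of size $m=\lfloor(n-2)/d\rfloor$. For a small constant $c$, set
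\[
u=(n^k/T)^{1/(k+1)}\leq n,\qquad\sigma=c\log(1+u),\qquad\alpha=\sqrt{\sigma/N}\leq1/4 .
\]
Under hypothesis $\pm$, draw independent uniform signed paths $\pi_1,\dots,\pi_T$ of parity $\pm1$, and let $\Sigma_t=I+\alpha J_{\pi_t}$. Consecutive precision matrices differ in at most $2(k+2)^2\leq D_0$ entries, so every realization belongs to $\Csp(D_0)$. By~\eqref{eq:corner}, the entry $(1,2)$ is persistent and has opposite signs under the two hypotheses. Its magnitude is at least $\alpha^{k+1}=c^{(k+1)/2}\psi_k$.

We use the inequality $\log(1+u)\leq u/\sqrt{1+u}$. If $cC\leq1/2$, it gives $\sigma e^{C\sigma}\leq cu$, and therefore
\[
\sigma^{k+1}e^{C\sigma}\leq c^{k+1}\,n^k/T .
\]
The periods are independent under each hypothesis. By Lemma~\ref{lem:hidden}, the squared Hellinger distance between the two laws of the full data is at most
\[
C(n/m)^kc^{k+1}+2Te^{-N}\leq1/9,
\]
provided that $c$ is small and $C_0$ is large. Thus any estimator has the wrong sign with probability at least $1/3$ under one of the two mixtures, and hence under one of the sequences in that mixture. Choosing $k$ to maximize $\psi_k$ proves the claim.

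If $N<C_0\log n$, apply the case just proved with $\lceil C_0\log n\rceil$ samples per period, since an estimator may ignore the extra samples. For that sample size, $\psi_{d-1}\gtrsim1$. This completes the proof.\hfill$\square$

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:smooth}}
In the smooth class, a path cannot move abruptly. We let one path fade in while another fades out, so that their combined effect on the entry $(1,2)$ is exactly constant.

\paragraph{\it\underline{Amplitudes.}}
Let $\varphi_0$ be a smooth function that is positive on $(-1,1)$ and zero elsewhere. Define
\[
\varphi(z)=\varphi_0(z)\Big(\sum_{b\in\mathbb Z}\varphi_0(z-b)^{k+1}\Big)^{-1/(k+1)}.
\]
Then $\varphi$ is smooth, $0\leq\varphi\leq1$, and $\sum_b\varphi(z-b)^{k+1}=1$ for all $z$.

The function $q(\alpha)=\alpha\,p(\alpha)^{-1/(k+1)}$ has a smooth inverse near zero, since $q(0)=0$ and $q'(0)=1$. It also satisfies $q(\alpha)\geq\alpha$ for small $\alpha\geq0$. Take $h$ as in \S\ref{sec:onesample}, put $a=c\varepsilon$ for a small constant $c$, and define
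\[
\alpha_b(t)=q^{-1}\big(a\,\varphi(t/h-b)\big)\in[0,a],\qquad b\in\mathbb Z .
\]
This function vanishes outside $I_b=\{t:|t/h-b|<1\}$. For $0\leq j\leq\beta$, its $j$th derivative in the real variable $t$ is $\mathcal O(ah^{-j})$.

\paragraph{\it\underline{The two hypotheses.}}
Take two disjoint families of $k$ pools, each pool of size $m=\lfloor(n-2)/(2k)\rfloor$. One family is used for even $b$ and the other for odd $b$. Under hypothesis $\pm$, draw independent uniform signed paths $\pi_b$ of parity $\pm1$, and write $J_b=J_{\pi_b}$.

At time $t$, draw the coordinates $1$ and $2$ as independent standard Gaussians. At most two intervals $I_b$ contain $t$, and their indices are consecutive. For each of them, independently, draw the inner nodes of $\pi_b$ from their conditional law under $\mathcal N(0,I+\alpha_b(t)J_b)$ given the coordinates $1$ and $2$. All other coordinates are independent standard Gaussians.

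Since $k\geq1$, the coordinates $1$ and $2$ are also independent standard Gaussians under $\mathcal N(0,I+\alpha_b(t)J_b)$. The density of $x_t$ with respect to the standard Gaussian law is therefore the product of the densities of the active paths. With $\Pi=e_1e_1^\top+e_2e_2^\top$, its precision and covariance matrices are
\begin{align*}
\Theta_t&=I+\sum_b\big((I+\alpha_b(t)J_b)^{-1}-I\big),\\
\Sigma_t&=I+\sum_b\alpha_b(t)J_b+\sum_b\alpha_b(t)\alpha_{b+1}(t)\big(J_b\Pi J_{b+1}+J_{b+1}\Pi J_b\big).
\end{align*}
The last sum is the covariance between the inner nodes of the two paths, induced through the nodes $1$ and $2$.

Every node has degree at most $2k+1\leq d$. For small $c$, both matrices have absolute row sums at most $2$, so $\Theta_t\in\cG$. Only a bounded number of paths are active during any $\beta+1$ consecutive periods. Hence the derivative bounds and~\eqref{eq:h} give
\[
\norm{\nabla^\beta\Sigma_t}_\infty\leq Cah^{-\beta}\leq Cc\,L^{-\beta}\leq L^{-\beta}.
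\]
Thus every realization belongs to $\Csm(\beta,L)$. By~\eqref{eq:corner}, under hypothesis $\pm$ we have, for all $t$,
\[
\Theta_{t;12}=\pm(-1)^{k+1}\sum_bq(\alpha_b(t))^{k+1}=\pm(-1)^{k+1}a^{k+1}.
\]

\paragraph{\it\underline{Indistinguishability.}}
Let $X$ be the series of the coordinates $1$ and $2$. Its law is the same under both hypotheses. Let block $b$ consist of the observations at times in $I_b$ on the pools used by $\pi_b$. The blocks are disjoint, and they are conditionally independent given $X$ under each hypothesis. The remaining observations are independent standard Gaussians.

Apply subadditivity conditionally on $X$, and then average over $X$. The squared Hellinger distance between the hypotheses is at most the sum over $b$ of the squared Hellinger distances between the two joint laws of $X$ and block $b$. There are at most $T$ nonempty blocks. Lemma~\ref{lem:hidden} applies to each of them with $N=2h$, after padding with samples of amplitude zero, and with $\sigma=2ha^2\leq4c^2\log n$. The sum is therefore at most
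\[
T\big(Cn^{-k+Cc^2}(\log n)^{k+1}+2e^{-2h}\big).
\]
Choose $c$ so that $Cc^2\leq\delta/2$. Since $T\leq n^{k-\delta}$ and $h\geq(k+1)\log n$, this is at most $1/9$ for large $n$. Every estimator thus has error at least $a^{k+1}\asymp\varepsilon^{k+1}$ with probability at least $1/3$ on some sequence of the construction. This completes the proof.\hfill$\square$

\section{Conclusion}
We have determined how much a long history helps in estimating a persistent edge of a bounded-degree GMRF, for horizons up to $n^{d-2}$. Averaging debiased estimates is optimal when the number of periods is polynomially smaller than the number of nodes. Beyond that point, corrections of higher order become useful one at a time, and hidden signed paths show that they cannot be used earlier.

The results are theoretical. The later steps require very long histories, and we have not optimized the constants. Three questions remain open. The first is the sharp dependence on a growing degree, together with the rate for $T>n^{d-2}$. The second is the rate with one sample per time between the steps of Theorem~\ref{thm:smooth} and beyond $k=4\beta+1$. The third is whether discrete MRFs have the same staircase, since both the expansion~\eqref{eq:neumann} and the marginalization argument in Lemma~\ref{lem:hidden} use the Gaussian structure.

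\end{document}
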